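# The Optimality of Value-Gradient Learning by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the optimality theorem for value-gradient learning (Fairbank, 2008): a greedy trajectory along which the value-gradients equal their targets is locally extremal. The total reward is written as a telescoping sum of advantages. The hypothesis makes each term of this sum stationary in the state, so to first order an action affects only its own term, which the greedy policy has already maximised. The proof covers every bootstrapping parameter, and both bounded and unbounded actions. It needs no costate, no backward induction, and no analysis of the derivative of the policy at saturated actions. The same sum also gives the equivalence between value-gradient learning and policy-gradient learning.

## 1. Introduction

Value-gradient learning (VGL) trains the state-derivative $G$ of an approximate value function towards a target $G'$, while actions are chosen greedily. The method is justified by Theorem 7 of Fairbank (2008). This says that if $G=G'$ along a single greedy trajectory, then that trajectory satisfies the first-order conditions for maximising total reward.

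Reduced to its essentials, the original proof has four steps. The target is expanded into a recursion involving the Jacobians of the model and the policy. The policy Jacobian is eliminated by treating saturated and unsaturated actions separately. A second recursion is derived for the costate $\partial R/\partial\vec x$, and backward induction identifies the costate with $G$. Finally, this identification is substituted into an expansion of $\partial R/\partial a$.

In this paper those steps are replaced by two relations between scalar functions, each a rearrangement of a definition (Section 1.2). The theorem is read off from them in Section 2. Section 3 applies the same two relations to the other principal result of Fairbank (2008), the equivalence with policy-gradient learning (PGL). Section 4 gives conclusions. Only elementary calculus is assumed.

Both results have been revisited. Fairbank and Alonso (2011) extend them to vector actions, keeping the expanded target and the case analysis for saturation, and relate optimality to Pontryagin's maximum principle. Fairbank, Alonso and Prokhorov (2013) develop the equivalence further. A continuous-time relative of the costate identification appears in work on flow models; see Zhou et al. (2026, Appendix A.1), who attribute it to Liu et al. (2025).

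The tools used here are classical. Adding a telescoping function of state to the objective is the method of Krotov (1967), which is the closest ancestor of our argument. It is known in reinforcement learning through reward shaping (Ng, Harada and Russell, 1999) and the performance difference lemma (Kakade and Langford, 2002). Its linear case is the Lagrangian derivation of back-propagation (LeCun, 1988). The equality in Eq. 5 below is the usual relation between the $\lambda$-return and the temporal-difference error (Sutton and Barto, 1998). Lemma 1 is the standard argument for the envelope theorem (see Milgrom and Segal, 2002). Our contribution is the observation that, with the learned value function taken as Krotov's function, these facts prove the VGL theorem directly.

### 1.1 Problem Notation and Definitions

The setting is that of Fairbank (2008).

**Model.** States are vectors $\vec x\in\mathbb R^n$. Actions are real numbers, either unconstrained or constrained to $[-1,1]$. Smooth functions $f(\vec x,a)$ and $r(\vec x,a)$ give the next state and the reward. Actions $b_0,\dots,b_{F-1}$ taken from $\vec y_0=\vec x_0$ produce states $\vec y_{t+1}=f(\vec y_t,b_t)$ and total reward

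$$R(\vec x_0,b_0,\dots,b_{F-1})=\sum_{t=0}^{F-1}r(\vec y_t,b_t). \tag{1}$$

**Value Function and Greedy Policy.** The value function $V(\vec x,\vec w)$ is any smooth function of the state and a weight vector. Its value-gradient is $G=\partial V/\partial\vec x$. The weights are omitted while they are fixed. The greedy policy $\pi$ selects an admissible action maximising

$$Q(\vec x,a)=r(\vec x,a)+V(f(\vec x,a)). \tag{2}$$

Throughout, $\vec x_0,\dots,\vec x_F$ is a greedy trajectory with actions $a_t=\pi(\vec x_t)$ and terminal state $\vec x_F$. A subscript $t$ on a function or derivative means evaluation at step $t$ of this trajectory. An action $a_t$ is *saturated* if the constraints are present, $|a_t|=1$ and $(\partial Q/\partial a)_t\ne0$.

**Targets.** For a fixed $\lambda\in[0,1]$, the target value $V'$ is zero at termination, and otherwise

$$V'(\vec x)=r(\vec x,\pi(\vec x))+\lambda V'\big(f(\vec x,\pi(\vec x))\big)+(1-\lambda)V\big(f(\vec x,\pi(\vec x))\big). \tag{3}$$

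The target value-gradient is $G'=\partial V'/\partial\vec x$, with $G'_F=\vec0$. We keep the original conventions on its existence. For $\lambda>0$, $G'_t$ is defined only when $\pi$ is differentiable at $\vec x_t,\dots,\vec x_{F-1}$. For $\lambda=0$ and $t<F$, it is defined to be $(\partial Q/\partial\vec x)_t$, whether or not $\pi$ is differentiable.

**Trajectory Length.** Different trajectories may have different lengths. As in the original paper, derivatives along a given trajectory are taken with its length $F$ held fixed. Thus $R$ is the $F$-step sum in Eq. 1, $V'=0$ near $\vec x_F$, and Eq. 3 applies near each earlier $\vec x_t$. The vectors $G'_t$ are then exactly those of Fairbank (2008, Eq. 6).

### 1.2 The Total Reward as a Sum of Advantages

Define the *advantage* $A$ and the *value error* $D$ by

$$A(\vec x,a)=Q(\vec x,a)-V(\vec x),\qquad D(\vec x)=V'(\vec x)-V(\vec x).$$

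Along any trajectory, $r(\vec y_t,b_t)=A(\vec y_t,b_t)+V(\vec y_t)-V(\vec y_{t+1})$. So Eq. 1 telescopes to

$$R(\vec x_0,b_0,\dots,b_{F-1})=V(\vec x_0)+\sum_{t=0}^{F-1}A(\vec y_t,b_t)-V(\vec y_F). \tag{4}$$

Also, for every admissible action $a$,

$$A(\vec x,a)\;\le\;A(\vec x,\pi(\vec x))\;=\;D(\vec x)-\lambda D\big(f(\vec x,\pi(\vec x))\big). \tag{5}$$

The inequality holds because $\pi$ is greedy. The equality is Eq. 3, rearranged after subtracting $V(\vec x)$ from both sides.

**Lemma 1** *If $g\le h$ near a point, and at that point $g$ and $h$ are equal and differentiable, then their gradients there are equal.*

This holds because $h-g$ has a local minimum at the point. ∎

## 2. Optimal Trajectories

**Locally Extremal Trajectories.** A trajectory is *locally extremal* if, for every $0\le t<F$,

$$\begin{cases}(\partial R/\partial a)_t=0&\text{when $a_t$ is unsaturated,}\\ (\partial R/\partial a)_t>0&\text{when $a_t$ is saturated at $1$,}\\ (\partial R/\partial a)_t<0&\text{when $a_t$ is saturated at $-1$.}\end{cases} \tag{6}$$

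Here $(\partial R/\partial a)_t$ is the derivative with respect to the action at step $t$, with all other actions fixed.

**Locally Optimal Trajectories.** A trajectory is *locally optimal* if its actions give a local maximum of $R$ among admissible action sequences. The model functions are called *concave* if every locally extremal trajectory is locally optimal.

**Theorem 2** (Fairbank, 2008, Theorem 7) *For any $\lambda\in[0,1]$, a greedy trajectory with $G'_t=G_t$ for $1\le t\le F$ is locally extremal.*

Proof: First, $(\partial A/\partial\vec x)_t=\vec0$ for $1\le t<F$. When $\lambda=0$, this derivative is $G'_t-G_t$ by definition. When $\lambda>0$, the hypothesis says that $D$ is stationary at $\vec x_t$ and $\vec x_{t+1}$, and $\pi$ is differentiable at $\vec x_t$. So the right side of Eq. 5 is stationary at $\vec x_t$. The function $A(\cdot,a_t)$ lies below it and meets it at $\vec x_t$, and so is stationary there too, by Lemma 1.

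Now differentiate Eq. 4 with respect to the action at step $t$. The later states move, but their motion contributes nothing, since $(\partial A/\partial\vec x)_s=\vec0$ for $t<s<F$ and $G_F=G'_F=\vec0$. What remains is

$$\left(\frac{\partial R}{\partial a}\right)_t=\left(\frac{\partial A}{\partial a}\right)_t=\left(\frac{\partial Q}{\partial a}\right)_t. \tag{7}$$

Since $a_t$ maximises $Q(\vec x_t,\cdot)$, this derivative is zero at an interior action, non-negative at the upper bound, and non-positive at the lower bound. It is therefore non-zero exactly when $a_t$ is saturated, and Eq. 6 follows. ∎

**Corollary 3** (Fairbank, 2008, Corollary 8) *The trajectory in Theorem 2 is locally optimal if the model functions are concave, or if every action is saturated.*

Proof: The first case is the definition of concavity. In the second, Eq. 6 shows that an admissible change of actions from $\mathbf a$ to $\mathbf b$ changes $R$ by

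$$-\sum_t\left|\left(\frac{\partial R}{\partial a}\right)_t\right|\,|b_t-a_t|+o(\|\mathbf b-\mathbf a\|).$$

Every coefficient is non-zero, so this is negative for all $\mathbf b\ne\mathbf a$ sufficiently near $\mathbf a$. ∎

**Remark:** The derivation of Eq. 7 makes no use of the shape or dimension of the action set. It holds unchanged for actions in any fixed subset of $\mathbb R^m$. For a product of intervals, reading off the signs in each component covers the vector actions of Fairbank and Alonso (2011).

**Remark:** The costate identification on which the original proof rests is now a by-product. Write Eq. 4 for the part of the trajectory beginning at step $t\ge1$, and differentiate with respect to its starting state. Every term except the first is stationary, so $(\partial R/\partial\vec x)_t=G_t$.

## 3. Relationship to Policy-Gradient Learning

In this section $G$ need not equal $G'$. Let $R^\pi(\vec x_0,\vec w)$ be the total reward of the greedy policy with weights $\vec w$. PGL is gradient ascent on this function. Gradients are columns, $\partial f/\partial a$ is a row, and $\partial G/\partial\vec w$ has $(i,j)$ entry $\partial G^j/\partial w^i$.

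We make the existence assumptions of the original derivation. The policy $\pi(\vec x,\vec w)$ is differentiable at each step of the trajectory (at step $0$, only in $\vec w$), and $(\partial^2Q/\partial a^2)_t\ne0$ at each unsaturated action. Set $\Omega_t=0$ if $a_t$ is saturated, and otherwise

$$\Omega_t=-\left(\frac{\partial f}{\partial a}\right)_t^T\left(\frac{\partial^2Q}{\partial a^2}\right)_t^{-1}\left(\frac{\partial f}{\partial a}\right)_t.$$

This is positive semi-definite, because an unsaturated action is a maximum of $Q$ with zero first derivative.

The next lemma explains where $\Omega_t$ comes from. Its proof is the implicit differentiation of Fairbank (2008, Lemma 4), with unsaturated actions on the boundary included.

**Lemma 4** *At every step,* $\displaystyle\left(\frac{\partial\pi}{\partial\vec w}\right)_t\left(\frac{\partial f}{\partial a}\right)_t=\left(\frac{\partial G}{\partial\vec w}\right)_{t+1}\Omega_t$.

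Proof: A saturated action is an extreme value of $\vec u\mapsto\pi(\vec x_t,\vec u)$, so in that case both sides vanish. For an unsaturated action, the function

$$q(\vec u)=\frac{\partial Q}{\partial a}\big(\vec x_t,\pi(\vec x_t,\vec u),\vec u\big)$$

is zero at $\vec w$. For $\vec u$ near $\vec w$, the greedy action stays away from at least one of the two bounds, so either $q\ge0$ throughout or $q\le0$ throughout. Hence the gradient of $q$ vanishes at $\vec w$:

$$\left(\frac{\partial G}{\partial\vec w}\right)_{t+1}\left(\frac{\partial f}{\partial a}\right)_t^T+\left(\frac{\partial\pi}{\partial\vec w}\right)_t\left(\frac{\partial^2Q}{\partial a^2}\right)_t=\vec0.$$

Solve for $(\partial\pi/\partial\vec w)_t$ and multiply on the right by $(\partial f/\partial a)_t$. ∎

**Theorem 5** (Fairbank, 2008, Eq. 18) *Under these assumptions, with $\lambda=1$, the policy gradient is a VGL update:*

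$$\left(\frac{\partial R^\pi}{\partial\vec w}\right)_0=\sum_{t=0}^{F-1}\left(\frac{\partial G}{\partial\vec w}\right)_{t+1}\Omega_t\,(G'_{t+1}-G_{t+1}). \tag{8}$$

Proof: Keep $V$, $V'$, $A$ and $D$ at the weights $\vec w$. For $\vec u$ near $\vec w$, write $\Phi(\vec x,\vec u)=f(\vec x,\pi(\vec x,\vec u))$, and let $\vec y_{t+1}=\Phi(\vec y_t,\vec u)$ with $\vec y_0=\vec x_0$. Bound each advantage in Eq. 4 by Eq. 5. Since $V(\vec x_0)+D(\vec x_0)=V'(\vec x_0)$ and $-V(\vec y_F)=D(\vec y_F)$, this gives

$$R^\pi(\vec x_0,\vec u)\le V'(\vec x_0)+\sum_{t=0}^{F-1}\Big(D\big(\Phi(\vec y_t,\vec u)\big)-\lambda D\big(\Phi(\vec y_t,\vec w)\big)\Big). \tag{9}$$

Equality holds at $\vec u=\vec w$, so the two sides have the same gradient there, by Lemma 1. With $\lambda=1$, the two contributions from the motion of $\vec y_t$ cancel in each summand. That leaves

$$\left(\frac{\partial\pi}{\partial\vec w}\right)_t\left(\frac{\partial f}{\partial a}\right)_t(G'_{t+1}-G_{t+1}),$$

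and Lemma 4 gives Eq. 8. ∎

**Remark:** Eq. 9 holds for every $\lambda$. Let $J_t=\partial\vec y_t/\partial\vec u$ at $\vec u=\vec w$. The two arguments of $D$ in Eq. 9 have derivatives $J_{t+1}$ and $J_{t+1}-(\partial G/\partial\vec w)_{t+1}\Omega_t$. Also $\partial D/\partial\vec x=G'-G$ at $\vec x_1,\dots,\vec x_F$. (For $\lambda=0$, apply Lemma 1 to $Q(\cdot,a_t)\le V'$.) Therefore

$$\left(\frac{\partial R^\pi}{\partial\vec w}\right)_0=\sum_{t=0}^{F-1}\left(\lambda\left(\frac{\partial G}{\partial\vec w}\right)_{t+1}\Omega_t+(1-\lambda)J_{t+1}\right)(G'_{t+1}-G_{t+1}).$$

This shows how the VGL update departs from gradient ascent when $\lambda<1$, a case for which Fairbank (2008, Section 4.3) gives divergence examples.

## 4. Conclusions

- The optimality theorem follows from a telescoping sum (Eq. 4) and the greedy inequality (Eq. 5). Its hypotheses are the original ones, including the case $\lambda=0$ with a non-differentiable policy.

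- The proof never expands the target value-gradient or solves a recursion. Saturation enters only in the last two sentences, where the signs are read off.

- The argument shows why VGL needs no local exploration. Once the value-gradients are learned, the total reward separates, to first order, into the one-step problems that the greedy policy solves.

- The same two relations give the equivalence with PGL, without passing through the equations of back-propagation through time.
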